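# Equivalences on local minimizers for rank and cardinality regularized robust PCA under matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust principal component analysis can be modelled with rank and $\ell_0$ regularization and solved through a column-sparse factorization. Li, Bian and Toh showed that the two models are equivalent on global minimizers and stationary points, and proved one inclusion for local minimizers. We prove the reverse inclusion and extend the theory to an arbitrary bound on the factor columns. The bounded model has an exact matrix counterpart, and we determine the points at which its local minimizers transfer. These results rest on a local Schur–Horn theorem for matrix factorizations, which gives a necessary and sufficient condition for the transfer under all regularizers that are nondecreasing in the column norms. For losses of bounded curvature, we also characterize the exact relaxations of the bounded model.

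## 1 Introduction

Robust principal component analysis (RPCA) separates a data matrix into a low-rank part $Z$ and a sparse part $S$. Li, Bian and Toh [9] model it by
$$\min_{\operatorname{rank}Z\le d,\ S\in\mathcal B^S}\ f(Z,S)+2\lambda\operatorname{rank}Z+\beta\|S\|_0,\tag{L}$$
where $Z,S\in\mathbb R^{m\times n}$, $\lambda,\beta\ge0$, and $\mathcal B^S=[\kappa^1,\kappa^2]$ is a box containing zero. To avoid singular value decompositions (SVDs), they pass to factors $X\in\mathbb R^{m\times d}$ and $Y\in\mathbb R^{n\times d}$ and solve
$$\min_{\|X_i\|,\|Y_i\|\le\tau,\ S\in\mathcal B^S}F(X,Y,S):=f(XY^\top,S)+\lambda\big(\operatorname{nnzc}(X)+\operatorname{nnzc}(Y)\big)+\beta\|S\|_0.\tag{FB}$$
Here $X_i$ is the $i$-th column, nnzc counts nonzero columns, and $\tau\in(0,\infty]$. The case $\tau=\infty$ is called (F).

Let $\pi(X,Y,S)=(XY^\top,S)$. Write $\mathcal G$, $\mathcal L$ and $\mathcal S$ for the sets of global minimizers, local minimizers and stationary points. For locally Lipschitz $f$, the equivalence theorem [9, Proposition 1 and Theorem 1], which extends [8], gives
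$$\mathcal G_{(L)}=\pi(\mathcal G_{(F)}),\qquad \mathcal L_{(L)}\subseteq\pi(\mathcal L_{(F)}),\qquad \mathcal S_{(L)}=\pi(\mathcal S_{(F)})\ \text{ if }\lambda>0.$$
It does not say whether a local minimizer of (F) yields one of (L). Less is known for finite $\tau$, although this is the model that is relaxed and solved in [9]. There, global minimizers are compared when a solution of (L) has spectral norm at most $\tau^2$, and stationary points when the bounds are inactive.

The closest general theory is due to Levin, Kileel and Boumal [7]. They prove that a parametrization transfers local minimizers for all losses exactly where it is open. They also show that $(X,Y)\mapsto XY^\top$ is open exactly where $X$, $Y$ and $XY^\top$ have equal ranks. This result involves neither bounds nor regularizers on the factors. Particular column-wise regularizers are studied in [3, 5, 11, 12], and second-order stationary points of the plain factorization in [4].

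We show that the matrix model represented by (FB) is
$$\min_{\rho_\tau(Z)\le d,\ S\in\mathcal B^S}\ f(Z,S)+2\lambda\rho_\tau(Z)+\beta\|S\|_0,\qquad \rho_\tau(Z):=\max\big\{\operatorname{rank}Z,\lceil\|Z\|_*/\tau^2\rceil\big\}.\tag{LN}$$
It equals (L) when $\tau=\infty$. We also treat the general problem
$$\min_{X,Y,S}\ \Psi(XY^\top,S,|X|,|Y|),\tag{GC}$$
where $|X|\in\mathbb R^d_+$ is the vector of column norms, and $\Psi$ is lower semicontinuous (lsc), extended-valued and nondecreasing in its last $2d$ arguments. Problems (F) and (FB) have this form, as do the relaxations of [9] with nondecreasing lsc penalties. Our results are the following.

- (i) Problems (FB) and (LN) are equivalent on global minimizers for every $\tau$ (Theorem 1).
- (ii) For (GC), three explicit conditions on $(X,Y)$ are necessary and sufficient for local minimizers to transfer for all $\Psi$ (Theorems 2 and 3).
- (iii) For $\lambda>0$ and every lsc loss, $\mathcal L_{(L)}=\pi(\mathcal L_{(F)})$. A local minimizer of (FB) with $k$ active columns yields a local minimizer of (L) if $\|XY^\top\|_*<k\tau^2$, even when bounds are active. Otherwise it yields one of (LN), unless $k\ge2$ and all $k$ singular values equal $\tau^2$. Both restrictions are necessary (Theorem 4). Second-order stationary points yield stationary points of (LN) without exception (Theorem 5).
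- (iv) For losses of bounded curvature, a necessary and sufficient condition replaces the sufficient condition for exact relaxation in [9, Theorem 2] (Theorem 6).

Section 2 concerns global minimizers and Section 3 proves the lifting theorem. Section 4 applies it to local minimizers and then treats stationary points. Section 5 studies relaxations, and Section 6 concludes.

**Notations:** Unless stated otherwise, $f$ is lsc with values in $(-\infty,\infty]$, and minimizers have finite value. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are extended by zeros, and $T_p(Z)=\sum_{l>p}\sigma_l(Z)$. The extreme eigenvalues are $\Lambda_{\max}$ and $\Lambda_{\min}$. For $I\subseteq[k]=\{1,\dots,k\}$, $X_I$ is a column submatrix and $t(I)=\sum_{i\in I}t_i$. We put $\nu_i(X,Y)=\|X_i\|\|Y_i\|$ and call column $i$ *active* if $\nu_i>0$. Vector inequalities are entrywise.

A *$p$-truncation* of $Z$ is the sum of the first $p$ terms of an SVD. By the Eckart–Young theorem, these are exactly the best Frobenius approximations of rank at most $p$. The truncation is unique, and continuous at $Z$, if $\sigma_p>\sigma_{p+1}$ or $\sigma_{p+1}=0$.

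A pair is *balanced* if $X^\top X=Y^\top Y$. This is the equality case of $2\|XY^\top\|_*\le\|X\|_F^2+\|Y\|_F^2$. In that case $X=UW$ and $Y=VW$ with $WW^\top=\Sigma$, where $U\Sigma V^\top$ is a compact SVD of $XY^\top$.

## 2 Equivalences on global minimizers

This section identifies the matrix forms of (GC) and (FB). Define
$$\mathcal P_k=\big\{(Z,t)\in\mathbb R^{m\times n}\times\mathbb R^k_+:\ t(I)\ge T_{k-|I|}(Z)\ \text{for all }I\subseteq[k]\big\}.$$
The constraint for $I=\emptyset$ says that $\operatorname{rank}Z\le k$. The next statement is a form of the classical Schur–Horn theorem.

**Proposition 1.**

(i) $(Z,t)\in\mathcal P_k$ iff $Z=XY^\top$ for a pair with $k$ columns and $\nu(X,Y)\le t$.

(ii) If $Z=XY^\top$ and $\sum_{i\in I}\nu_i(X,Y)=T_p(Z)$ with $p=k-|I|$, then $X_{I^c}Y_{I^c}^\top$ is a $p$-truncation of $Z$, and $\|X_IY_I^\top\|_*=\sum_{i\in I}\nu_i(X,Y)$.

*Proof.* Weyl's inequality gives $\sigma_{p+l}(Z)\le\sigma_l(X_IY_I^\top)$ for all $l\ge1$. Hence
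$$T_p(Z)\le\|X_IY_I^\top\|_*\le\sum_{i\in I}\nu_i(X,Y).$$
This proves the "if" part of (i). Under the hypothesis of (ii), all these inequalities are equalities. Then $\|X_IY_I^\top\|_F^2=\sum_{l>p}\sigma_l(Z)^2$, and (ii) follows.

Now let $(Z,t)\in\mathcal P_k$. Put $t_i'=\min\{t_i,\gamma\}$, where $\gamma\ge0$ is chosen so that $t'([k])=\|Z\|_*$. Let $q$ be the number of entries with $t_i>\gamma$. For $j\ge q$, the constraints of $\mathcal P_k$ show that the $j$ largest entries of $t'$ sum to at most $\sigma_1+\dots+\sigma_j$. The same bound follows for $j<q$, since the $q$ largest entries are equal. Thus $t'$ is majorized by $(\sigma_1,\dots,\sigma_k)$.

Horn's theorem [6] now gives an orthogonal $Q$ such that $Q^\top\operatorname{Diag}(\sigma_1,\dots,\sigma_k)Q$ has diagonal $t'$. Take $X=[U\Sigma^{1/2},0]Q$ and $Y=[V\Sigma^{1/2},0]Q$. ∎

Accordingly, the matrix form of (GC) is
$$\min_{Z,\,S,\ a,b\in\mathbb R^d_+}\ \Psi(Z,S,a,b)\quad\text{s.t. }\big(Z,(a_ib_i)_{i\in[d]}\big)\in\mathcal P_d.\tag{GS}$$
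We call $(XY^\top,S,|X|,|Y|)$ the *image* of $(X,Y,S)$. We also put $\mathcal C_k=\{Z:\rho_\tau(Z)\le k\}$. Since $kT_p(Z)\le(k-p)\|Z\|_*$ when $\operatorname{rank}Z\le k$, for finite $\tau$ we have
$$Z\in\mathcal C_k\iff (Z,\tau^2\mathbf 1)\in\mathcal P_k.\tag{1}$$

**Theorem 1.**

(i) Problems (GC) and (GS) have the same optimal value. A point is a global minimizer of (GC) iff its image is a global minimizer of (GS).

(ii) Problems (FB) and (LN) have the same optimal value, and $\mathcal G_{(LN)}=\pi(\mathcal G_{(FB)})$. Moreover, $\mathcal L_{(LN)}\subseteq\pi(\mathcal L_{(FB)})$.

*Proof.* (i) Every image is feasible for (GS) and has the same value. Conversely, Proposition 1 and a rescaling of columns turn a feasible $(Z,S,a,b)$ into a factorization with $|X|\le a$ and $|Y|\le b$. Its value is no larger.

(ii) A feasible pair with $k$ active columns has its product in $\mathcal C_k$. So $F$ is at least the objective of (LN) composed with $\pi$. Every feasible $Z$ has a factorization attaining equality, by (1) and Proposition 1 with $k=\rho_\tau(Z)$, or by the SVD if $\tau=\infty$. These two facts and the continuity of $\pi$ give all the claims. ∎

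In particular, a global minimizer of (L) is represented in (FB) at the same cost as soon as the *mean* of its nonzero singular values is at most $\tau^2$.

## 3 A local Schur–Horn theorem for factorizations

To compare local minimizers, we need the factorization in Proposition 1 to lie near a prescribed one. In this section $(\bar X,\bar Y)$ has $k$ columns, $\bar Z=\bar X\bar Y^\top$, $\bar d=\operatorname{rank}\bar Z$, and $\bar t\ge\nu(\bar X,\bar Y)$ is a vector of bounds. An invertible matrix $G$ *acts* by $(X,Y)\mapsto(XG,YG^{-\top})$, which preserves the product.

**Definition 1.** A nonempty proper subset $I\subset[k]$ is *tight* if $\bar t(I)=T_{k-|I|}(\bar Z)$. We consider three conditions:

- (C) $\bar X_i=0$ and $\bar Y_i=0$ whenever $\bar t_i=0$.
- (R) $\operatorname{rank}\bar X=\operatorname{rank}\bar Y=\bar d$.
- (G) For every tight $I$ and $p=k-|I|$, either $\sigma_p(\bar Z)>\sigma_{p+1}(\bar Z)$ or $\sigma_{p+1}(\bar Z)=0$.

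First, we ignore the bounds. The case (R) below is contained in [7, Proposition 2.8].

**Lemma 1.** Let $Z^\ell\to\bar Z$ with $\operatorname{rank}Z^\ell\le k$. Suppose that (R) holds, or that $\operatorname{rank}Z^\ell=\bar d$ for all $\ell$. Then $Z^\ell$ has factorizations converging to $(\bar X,\bar Y)$. They can be chosen balanced if $(\bar X,\bar Y)$ is balanced.

*Proof.* Suppose first that the pair is balanced. For a balanced pair with product $Z$, the stacked matrix $N=[X;Y]$ satisfies
$$NN^\top=\begin{pmatrix}(ZZ^\top)^{1/2}&Z\\Z^\top&(Z^\top Z)^{1/2}\end{pmatrix},$$
which is continuous in $Z$. So balanced factorizations $N^\ell$ of $Z^\ell$ are bounded, and their cluster points have the form $\bar NQ$ with $Q$ orthogonal. Hence $\min_Q\|N^\ell Q-\bar N\|_F\to0$.

Under (R), we have $\mathbb R^k=\operatorname{range}\bar Y^\top\oplus\ker\bar X$. Acting with a basis adapted to this sum gives $([X',0],[Y',0])$, where $X'$ and $Y'$ have $\bar d$ independent columns. A further action makes this pair balanced. Apply the first case and undo both actions.

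Finally, suppose that $\operatorname{rank}Z^\ell=\bar d$. Use orthonormal bases in which $\bar Z=\operatorname{Diag}(\Sigma,0)$. For $Z=Z^\ell$ with $\ell$ large, $Z=P\bar ZQ^\top$, where
$$P=\begin{pmatrix}Z_{11}\Sigma^{-1}&0\\Z_{21}\Sigma^{-1}&\mathrm{Id}\end{pmatrix},\qquad Q^\top=\begin{pmatrix}\mathrm{Id}&Z_{11}^{-1}Z_{12}\\0&\mathrm{Id}\end{pmatrix}.$$
Both matrices tend to the identity. Take $(P\bar X,Q\bar Y)$. ∎

Next, we adjust the diagonal of a symmetric matrix. Plane rotations were used for this purpose in [1]. The lemma is close to the continuity results of Chen and Li [2], who also join blocks with overlapping spectra.

**Lemma 2.** Let $\bar\Gamma$ be a symmetric $k\times k$ matrix. Suppose that no nonempty proper $I$ satisfies both $\bar\Gamma_{II^c}=0$ and $\Lambda_{\max}(\bar\Gamma_{II})\le\Lambda_{\min}(\bar\Gamma_{I^cI^c})$. Let $\Gamma^\ell\to\bar\Gamma$ be symmetric, and let $c^\ell\to\operatorname{diag}\bar\Gamma$ with $c^\ell([k])=\operatorname{tr}\Gamma^\ell$. Then there are orthogonal $Q^\ell\to\mathrm{Id}$ with $\operatorname{diag}(Q^{\ell\top}\Gamma^\ell Q^\ell)=c^\ell$ for large $\ell$.

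*Proof.* Call $D\subseteq[k]$ *good* if the conclusion holds for $\bar\Gamma_{DD}$ and all such sequences. Singletons are good.

Let $D$ and $D'$ be disjoint good sets, and let $e,e'$ be unit vectors supported on them. A rotation through $\phi$ in the plane of $e,e'$ changes the trace of the $D$-block of $\Gamma$ by
$$\sin2\phi\;e^\top\Gamma e'+\sin^2\phi\;(e'^\top\Gamma e'-e^\top\Gamma e).$$
For $\Gamma=\bar\Gamma$, both signs occur at arbitrarily small angles, with suitable $e,e'$, in each of the following cases:

- $\bar\Gamma_{DD'}\ne0$;
- $\bar\Gamma_{DD'}=0$, $\Lambda_{\max}(\bar\Gamma_{DD})>\Lambda_{\min}(\bar\Gamma_{D'D'})$ and $\Lambda_{\max}(\bar\Gamma_{D'D'})>\Lambda_{\min}(\bar\Gamma_{DD})$.

In these cases, consider sequences as in the statement on $D\cup D'$. The required change $c^\ell(D)-\operatorname{tr}\Gamma^\ell_{DD}$ tends to zero. By the intermediate value theorem, rotations tending to the identity achieve it. Both blocks then have the required traces and can be treated separately. So $D\cup D'$ is good.

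Take a partition of $[k]$ into the fewest good sets, and suppose that it has at least two parts. Any two parts are then uncoupled, and the spectrum of one lies weakly below that of the other. A part $I$ with the smallest mean eigenvalue lies weakly below all the others. This contradicts the hypothesis. ∎

The next lemma shows that, without tight sets, slack in the total can be passed to every column.

**Lemma 3.** Suppose that $\bar t>0$, no set is tight, and $\bar t([k])>\|\bar Z\|_*$. Then there are $G$ arbitrarily close to the identity with $\nu_i(\bar XG,\bar YG^{-\top})<\bar t_i$ for all $i$.

*Proof.* Rescale so that $\|\bar X_i\|=\|\bar Y_i\|$ for all active $i$. Call $D$ *reducible* if matrices arbitrarily close to the identity, acting only on the columns in $D$, achieve $\nu_i<\bar t_i$ on $D$. Disjoint unions of reducible sets are reducible. Let $D$ be a largest reducible set, and suppose that $I=D^c$ is nonempty.

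*Step 1: the columns in $I$ are balanced.* No singleton in $I$ is reducible, so $\nu_i(\bar X,\bar Y)=\bar t_i$ on $I$. For distinct $i,j\in I$, act with $\mathrm{Id}+\epsilon(e_ie_j^\top+e_je_i^\top)$. Both $\nu_i$ and $\nu_j$ change by
$$\epsilon\big(\langle\bar X_i,\bar X_j\rangle-\langle\bar Y_i,\bar Y_j\rangle\big)+O(\epsilon^2).$$
Since $\{i,j\}$ is not reducible, the bracket vanishes. Thus $\Gamma:=\bar X_I^\top\bar X_I=\bar Y_I^\top\bar Y_I$, and $\|\bar X_I\bar Y_I^\top\|_*=\bar t(I)$. In particular $D\ne\emptyset$.

*Step 2: they are orthogonal to the columns in $D$.* Suppose that $\langle\bar X_i,\bar X_j\rangle\ne0$ for some $i\in I$ and $j\in D$. Reduce $D$ by an action so small that this inner product stays nonzero. Then replace $X_i$ by $X_i+\epsilon X_j$ and $Y_j$ by $Y_j-\epsilon Y_i$. For sufficiently small $\epsilon$ of the right sign, $\nu_i$ decreases and the inequalities on $D$ stay strict. So $D\cup\{i\}$ is reducible, a contradiction. The same argument applies to $\bar Y$.

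*Step 3: $D$ can be enlarged.* By Step 2, the nonzero singular values of $\bar Z$ are those of $Z_D:=\bar X_D\bar Y_D^\top$ together with the nonzero eigenvalues of $\Gamma$. Since $I$ is not tight,
$$\Lambda:=\Lambda_{\max}(\Gamma)>\sigma_{|D|}(Z_D).$$
Join indices in $I$ when the corresponding entry of $\Gamma$ is nonzero. Choose a connected component $I_0$ that supports a unit eigenvector $e$ for $\Lambda$.

Reduce $D$ by an arbitrarily small action, and call the resulting pair $(X,Y)$. This preserves $Z_D$ and the orthogonality of Step 2. There are vectors $c,c'$ supported on $D$ with
$$\langle c,c'\rangle=1,\qquad \|Xc\|^2<\Lambda,\qquad \|Yc'\|^2<\Lambda.$$
Indeed, if $\operatorname{rank}Z_D=|D|$, some invertible $R$ takes $(X_D,Y_D)$ to $(U\Sigma^{1/2},V\Sigma^{1/2})$, and we use the last columns of $R$ and $R^{-\top}$. Otherwise one factor has a kernel, say $Xc=0$ with $c\ne0$ supported on $D$. We then take $\|c\|$ large and $c'=c/\|c\|^2$.

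Act with $G_\phi=\exp\big(\phi(ce^\top-ec'^\top)\big)$. We have
$$G_\phi e=\cos\phi\,e+\sin\phi\,c,\qquad G_\phi^{-\top}e=\cos\phi\,e+\sin\phi\,c',$$
and both maps fix the vectors supported on $I$ that are orthogonal to $e$. Hence the trace of $\frac12(X_{I_0}^\top X_{I_0}+Y_{I_0}^\top Y_{I_0})$ decreases by
$$\eta_\phi=\sin^2\phi\,\Big(\Lambda-\tfrac12\|Xc\|^2-\tfrac12\|Yc'\|^2\Big)>0.$$
As $\phi\to0$, this matrix tends to $\Gamma_{I_0I_0}$. Lemma 2 applies to the limit because $I_0$ is connected. So an orthogonal action on $I_0$, tending to the identity, makes the diagonal entries equal to $\bar t_i-\eta_\phi/|I_0|$.

Since $\nu_i\le\frac12(\|X_i\|^2+\|Y_i\|^2)$, we obtain $\nu_i<\bar t_i$ on $I_0$. The inequalities on $D$ persist for small $\phi$. Thus $D\cup I_0$ is reducible, a contradiction. ∎

We can now prove the lifting theorem.

**Theorem 2.** Assume (C) and (G), and let $(Z^\ell,t^\ell)\in\mathcal P_k$ converge to $(\bar Z,\bar t)$. Suppose that (R) holds, or that $\operatorname{rank}Z^\ell=\bar d$ for all $\ell$. Then there are $(X^\ell,Y^\ell)\to(\bar X,\bar Y)$ such that, for large $\ell$,
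$$X^\ell Y^{\ell\top}=Z^\ell\quad\text{and}\quad\nu(X^\ell,Y^\ell)\le t^\ell.$$

*Proof.* We use induction on $k$ and distinguish four cases. The first three cover $k=1$.

*Case 1: $\bar t=0$.* Then $\bar X=0$ and $\bar Y=0$. Use Proposition 1, with columns rescaled to norms at most $(t_i^\ell)^{1/2}$.

If $\bar t\ne0$ has zero entries, their index set is tight. So $\bar t>0$ in the next two cases.

*Case 2: no set is tight and $\bar t([k])>\|\bar Z\|_*$.* Take factorizations from Lemma 1 and act on them with a fixed $G$ from Lemma 3. The bounds hold for large $\ell$. A diagonal argument lets $G$ tend to the identity.

*Case 3: $\bar t\ne0$, no set is tight and $\bar t([k])=\|\bar Z\|_*$.* Then $\nu(\bar X,\bar Y)=\bar t$, and a fixed rescaling makes the pair balanced. The matrix $\bar\Gamma=\bar X^\top\bar X$ has diagonal $\bar t$ and eigenvalues $\sigma_1(\bar Z),\dots,\sigma_k(\bar Z)$. It satisfies the hypothesis of Lemma 2, because a set violating that hypothesis would be tight. Take balanced factorizations from Lemma 1, and apply Lemma 2 to their Gram matrices with
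$$c^\ell=t^\ell-\tfrac1k\big(t^\ell([k])-\|Z^\ell\|_*\big)\mathbf 1\le t^\ell.$$

*Case 4: $\bar t\ne0$ and some set is tight.* If $\bar t$ has zero entries, let $I$ be their index set. Otherwise let $I$ be any tight set. Put $J=I^c$, $p=|J|$ and $q=\min\{p,\bar d\}$. By Proposition 1(ii) and (G), $\bar Z_J:=\bar X_J\bar Y_J^\top$ is the unique $p$-truncation of $\bar Z$. Also $\sigma_q(\bar Z)>\sigma_{p+1}(\bar Z)$ if $q\ge1$.

We split each term $(Z,t)$ of the sequence. Let $Z=\sum_l\sigma_lu_lv_l^\top$ be an SVD, and put $\delta=t(I)-T_p(Z)$. Then $\delta\ge0$ and $\delta\to0$. If $q\ge1$, choose $\phi\to0$ with $\sin^2\phi=\delta/(\sigma_q-\sigma_{p+1})$, and set
$$x=\cos\phi\sqrt{\sigma_q}\,u_q+\sin\phi\sqrt{\sigma_{p+1}}\,u_{p+1},\qquad x'=-\sin\phi\sqrt{\sigma_q}\,u_q+\cos\phi\sqrt{\sigma_{p+1}}\,u_{p+1}.$$
Define $y,y'$ in the same way from $v_q,v_{p+1}$. Then $Z=A+B$, where
$$A=xy^\top+\sum_{l\le p,\ l\ne q}\sigma_lu_lv_l^\top,\qquad B=x'y'^\top+\sum_{l>p+1}\sigma_lu_lv_l^\top.$$
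For large $\ell$, the ordered singular values of $A$ are $\sigma_1,\dots,\sigma_p$ with $\sigma_q$ lowered by $\delta$. Those of $B$ are $\sigma_{p+1}+\delta,\sigma_{p+2},\dots$. If $q=0$, let $A$ be a $p$-truncation and $B=Z-A$. In both situations, $A\to\bar Z_J$ and $B\to\bar X_I\bar Y_I^\top$.

We check that both pieces are feasible. For $K\subsetneq I$ we have $T_{|I|-|K|}(B)=T_{k-|K|}(Z)\le t(K)$, and also $\|B\|_*\le t(I)$. So $(B,t_I)\in\mathcal P_{|I|}$. For $K\subseteq J$, put $j=p-|K|$. If $j<q$, then
$$T_j(A)=T_j(Z)-t(I)\le t(K\cup I)-t(I)=t(K).$$
If $q\le j<p$, then $q=\bar d$, so $T_j(A)\to0$ while $\bar t(K)>0$. Finally, $T_p(A)=0$. Thus $(A,t_J)\in\mathcal P_p$ for large $\ell$.

Both column groups inherit (C). They also inherit (G), because a tight set $K$ of the group $I$, or of the group $J$, gives the tight set $K$, or $K\cup I$, of the whole pair, with the same two adjacent singular values.

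It remains to check the rank hypothesis. If $I$ is the zero set of $\bar t$, its group falls under Case 1. The group $J$ then inherits (R), or satisfies $\operatorname{rank}A=\bar d$. Otherwise $\bar Z_J$ has rank $p$, and the group $I$ is balanced after rescaling by Proposition 1(ii). So both groups satisfy (R). Apply the induction hypothesis to both groups and concatenate the factors. ∎

## 4 Equivalences on local minimizers and stationary points

We first determine where local minimizers of (GC) transfer to (GS). We then use the particular structure of (F) and (FB) to obtain stronger conclusions for them.

### 4.1 General column-norm regularizers

By continuity, a point is a local minimizer of (GC) whenever its image is one of (GS). The following theorem settles the converse.

**Theorem 3.** Let $(\bar X,\bar Y)$ have $d$ columns, and take $\bar t=\nu(\bar X,\bar Y)$.

(i) If (C), (R) and (G) hold, then for every $\Psi$, a local minimizer $(\bar X,\bar Y,\bar S)$ of (GC) has an image that is a local minimizer of (GS).

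(ii) If $d<\min\{m,n\}$ and one of the three conditions fails, then this implication fails for some $\Psi$.

*Proof.* (i) Let feasible points $(Z^\ell,S^\ell,a^\ell,b^\ell)$ tend to the image. Apply Theorem 2 with $t_i^\ell=a_i^\ell b_i^\ell$. Rescale each active column of the resulting pair so that $\|X_i^\ell\|=a_i^\ell$, and set the other columns to zero. Then $|X^\ell|\le a^\ell$ and $|Y^\ell|\le b^\ell$. By (C), these pairs still converge to $(\bar X,\bar Y)$. Monotonicity of $\Psi$ and local minimality give the claim.

(ii) We construct $(Z^\epsilon,t^\epsilon)\in\mathcal P_d$ tending to $(\bar Z,\bar t)$ as $\epsilon\downarrow0$, such that all factorizations of $Z^\epsilon$ with $\nu\le t^\epsilon$ avoid a fixed neighborhood of $(\bar X,\bar Y)$.

Suppose that (R) or (C) fails. By symmetry, either some $x=\bar Xc$ lies outside $\operatorname{range}\bar Z$, or $x=\bar X_i\ne0$ and $\bar Y_i=0$. In both cases $\bar d<d$. Choose orthonormal $u_{\bar d+1},\dots,u_d$ orthogonal to $x$ and to $\operatorname{range}\bar Z$. Choose orthonormal $v_{\bar d+1},\dots,v_d$ in $\ker\bar Z$, and put
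$$Z^\epsilon=\bar Z+\epsilon\sum_{l=\bar d+1}^du_lv_l^\top.$$
In the first case, take $t^\epsilon=\bar t+d\epsilon\mathbf 1$. Every factorization has $\operatorname{range}X=\operatorname{range}Z^\epsilon$, a fixed subspace that does not contain $x$. In the second case, use the same $t^\epsilon$ except that $t_i^\epsilon=\epsilon=T_{d-1}(Z^\epsilon)$. Proposition 1(ii) then forces $X_i\in\operatorname{span}\{u_l\}$, which is orthogonal to $\bar X_i$.

Suppose that (G) fails at $I$. Choose an SVD of $\bar Z$ whose first $p$ terms sum to $\bar X_{I^c}\bar Y_{I^c}^\top$. Put $Z^\epsilon=\bar Z+\epsilon u_{p+1}v_{p+1}^\top$, and add $\epsilon$ to the entries of $\bar t$ in $I^c$. For small $\epsilon$, the tails $T_j$ with $j\ge p$ are unchanged and the others grow by at most $\epsilon$. So this point lies in $\mathcal P_d$.

By Proposition 1(ii), every factorization with $\nu\le t^\epsilon$ has $X_{I^c}Y_{I^c}^\top$ equal to a $p$-truncation of $Z^\epsilon$. That truncation maps $v_{p+1}$ to $(\sigma_{p+1}(\bar Z)+\epsilon)u_{p+1}$, whereas $\bar X_{I^c}\bar Y_{I^c}^\top v_{p+1}=0$.

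Finally, choose $(a^\epsilon,b^\epsilon)\to(|\bar X|,|\bar Y|)$ with $a_i^\epsilon b_i^\epsilon=t_i^\epsilon$. For small $\epsilon\in\{1/\ell:\ell\in\mathbb N\}$, let $\Psi=-\epsilon$ on the set $\{Z=Z^\epsilon,\ a\le a^\epsilon,\ b\le b^\epsilon\}$. Let $\Psi=0$ elsewhere. This function is lsc and nondecreasing in $(a,b)$. The objective of (GC) vanishes near $(\bar X,\bar Y,\bar S)$, but the image is not a local minimizer of (GS). ∎

**Remark 1.** Here (C) is the consistency property of [9], and (R) is the condition of [7]. Condition (G) holds whenever the nonzero singular values are distinct. It also holds at repeated singular values that are not separated by a tight set.

### 4.2 Problems (F) and (FB)

A feasible pair with $k$ active columns satisfies $\|XY^\top\|_*\le k\tau^2$. We call it *saturated* if $k\ge1$ and equality holds. We call it *exceptional* if $k\ge2$ and $\sigma_1(XY^\top)=\dots=\sigma_k(XY^\top)=\tau^2$. Equivalently, $k\ge2$ and the active columns of each factor are orthogonal and have norm $\tau$.

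**Theorem 4.** Let $\lambda>0$, $\tau\in(0,\infty]$ and $(\bar X,\bar Y,\bar S)\in\mathcal L_{(FB)}$, and put $\bar Z=\bar X\bar Y^\top$.

(i) If the pair is not saturated, then $(\bar Z,\bar S)\in\mathcal L_{(L)}$. In particular,
$$\mathcal L_{(L)}=\pi(\mathcal L_{(F)}).$$

(ii) If the pair is saturated but not exceptional, then $(\bar Z,\bar S)\in\mathcal L_{(LN)}$.

Both restrictions are necessary. At every saturated pair, the conclusion of (i) fails for some convex quadratic loss. At every exceptional pair, the conclusions of (i) and (ii) both fail for some convex Lipschitz loss.

*Proof.* Put $g=f+\beta\|\cdot\|_0$. Suppose that a conclusion fails along a sequence $(Z^\ell,S^\ell)\to(\bar Z,\bar S)$ with smaller objective values. The functions $g$, rank and $\rho_\tau$ are lsc, and the last two are integer-valued. Since $\lambda>0$, for large $\ell$ we have $\operatorname{rank}Z^\ell=\operatorname{rank}\bar Z$ in (i), and $\rho_\tau(Z^\ell)=\rho_\tau(\bar Z)=k$ in (ii). Hence $g(Z^\ell,S^\ell)<g(\bar Z,\bar S)$.

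If $k=0$, then $Z^\ell=0$, and $(\bar X,\bar Y,S^\ell)$ contradicts local minimality. So let $k\ge1$. If $\tau=\infty$, replace it by a sufficiently large finite number. In both (i) and (ii), we then have $Z^\ell\in\mathcal C_k$ for large $\ell$.

We apply Theorem 2 to the active columns, with $t^\ell=\bar t=\tau^2\mathbf 1$, using (1). A tight set would give $T_p(\bar Z)=(k-p)\tau^2$ for some $1\le p<k$, and hence $\sigma_{p+1}(\bar Z)\ge\tau^2$. Together with $\|\bar Z\|_*\le k\tau^2$, this forces all $k$ singular values to equal $\tau^2$. That is excluded, so (G) holds. In (i) the rank is constant. In (ii) the active columns are balanced and therefore satisfy (R).

We obtain convergent factorizations with $\nu_i\le\tau^2$. If $\|X_i^\ell\|$ or $\|Y_i^\ell\|$ exceeds $\tau$, shrink that column to norm $\tau$ and enlarge its partner accordingly. The scaling factors tend to one. Keep the inactive columns unchanged. These points are feasible, have the same values of nnzc, and have smaller $F$. This is a contradiction. The reverse inclusion in (i) is Theorem 1(ii) with $\tau=\infty$.

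For necessity, we use continuous losses that do not depend on $S$. It suffices to compare with nearby pairs having the same nonzero columns, because an additional nonzero column costs $\lambda$.

At a saturated pair, let $\bar Z=U\Sigma V^\top$ and $f=\frac12\|Z-\bar Z-UV^\top\|_F^2$. On $\mathcal C_k$ we have $\langle UV^\top,Z-\bar Z\rangle\le\|Z\|_*-k\tau^2\le0$. So the point is a local minimizer of (FB). However, $f$ decreases along $(1+\epsilon)\bar Z$.

At an exceptional pair, normalize $\tau=1$, discard the inactive columns, and write $\bar X=U$ and $\bar Y=V$. Take
$$f(Z)=\max\big\{0,\ 1+\|Z-\bar Z\|_F-2U_1^\top(Z-\bar Z)V_1\big\}.$$
For a nearby feasible pair, put $M=U^\top XY^\top V$ and $w=(Y^\top V)^{-1}e_1$. Then $Mw=U^\top X_1$ and $\langle w,V^\top Y_1\rangle=1$, so $\|Mw\|\le1\le\|w\|$. The unit vector $\hat w=w/\|w\|$ is close to $e_1$ and satisfies $\hat w^\top(M-\mathrm{Id})\hat w\le0$. Therefore
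$$U_1^\top(Z-\bar Z)V_1=M_{11}-1\le\|e_1e_1^\top-\hat w\hat w^\top\|_F\,\|M-\mathrm{Id}\|_F\le\tfrac12\|Z-\bar Z\|_F.$$
So the point is a local minimizer of (FB). Along $\bar Z+\epsilon(U_1V_1^\top-U_2V_2^\top)$, both the rank and $\rho_\tau$ remain $k$, while $f=1-(2-\sqrt2)\epsilon$. ∎

**Remark 2.** Part (i) applies whenever $\|\bar Z\|_2<\tau^2$, however many bounds are active. Since $f$ may take the value $+\infty$, further closed constraints on $(Z,S)$ are allowed. The equality for (F) needs only Lemma 1; the rest of Section 3 serves the bounds and regularizers. For $\lambda=0$ that equality can fail, by [7, Theorem 2.3 and Proposition 2.8].

We turn to stationary points, with $f$ of class $C^2$ and $\lambda>0$. Keep only the $k\ge1$ active columns, and put $Z=XY^\top$ and $H=\nabla_Zf(Z,S)$. Stationarity for (FB) in the factors reads
$$HY_i=-\mu_iX_i,\qquad H^\top X_i=-\mu_iY_i,\qquad\mu_i\ge0,\tag{2}$$
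where $\mu_i>0$ only if $\|X_i\|=\|Y_i\|=\tau$. The two multipliers of a column agree, by complementarity and by computing $X_i^\top HY_i$ in both ways. The condition on $S$ is the same in all the models.

For finite $\tau$, (2) alone does not transfer. An example is $\tau=1$, $X=Y=\mathrm{Id}_2$ and $H=-e_1e_1^\top$. Local minimizers also satisfy the second-order condition
$$\mathcal Q(\dot X,\dot Y):=\nabla^2_{ZZ}f[\dot Z,\dot Z]+2\langle H,\dot X\dot Y^\top\rangle+\sum_i\mu_i\big(\|\dot X_i\|^2+\|\dot Y_i\|^2\big)\ge0\tag{3}$$
whenever $\dot X_i\perp X_i$ and $\dot Y_i\perp Y_i$ for all $i$, where $\dot Z=\dot XY^\top+X\dot Y^\top$. The last step of the next proof follows the usual kernel argument for factorizations, as in [4].

**Theorem 5.** Suppose that (2) and (3) hold, and let $Z=U\Sigma V^\top$ be a compact SVD. Then all $\mu_i$ equal one number $\mu$, which is zero unless the pair is saturated, and
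$$-H=\mu UV^\top+E,\qquad U^\top E=0,\quad EV=0,\qquad\|E\|_2\le\mu\ \text{ if }\operatorname{rank}Z<k.$$
Consequently, $-H$ is a regular normal to $\mathcal C_{\rho_\tau(Z)}$ at $Z$, which is stationarity in $Z$ for (LN).

*Proof.* Suppose that $\mu_i>\mu_j$. Computing $X_i^\top HY_j$ and $X_j^\top HY_i$ from (2) gives $X_i\perp X_j$ and $Y_i\perp Y_j$. Let $\zeta$ be the direction with $\dot X_i=X_j$, $\dot X_j=-X_i$, $\dot Y_i=Y_j$ and $\dot Y_j=-Y_i$. It has $\dot Z=0$, and
$$\mathcal Q(\zeta)=(\mu_i-\mu_j)\big(\|X_j\|^2+\|Y_j\|^2-2\tau^2\big)\le0.$$
The bilinear form of $\mathcal Q$ pairs $\zeta$ with the direction $\dot X_j=X_i$ to give $(\mu_i-\mu_j)\tau^2\ne0$. This contradicts (3), so the multipliers are equal.

If $\mu>0$, then $\mu X^\top X=-X^\top HY=\mu Y^\top Y$. So the pair is balanced and saturated. In either case, $E=-H-\mu UV^\top$ satisfies $EY=0$ and $E^\top X=0$, hence $EV=0$ and $U^\top E=0$.

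Let $\operatorname{rank}Z<k$ and $E\ne0$, and let $(u,v)$ be a top singular pair of $E$. If $\mu>0$, take a unit vector $c\in\ker X=\ker Y$. Then $\mathcal Q(uc^\top,vc^\top)=2(\mu-\|E\|_2)$, which gives the bound. If $\mu=0$, one factor has a kernel, say $Xc=0$ with $\|c\|=1$. Then $\mathcal Q(\epsilon uc^\top,vc^\top)=-2\epsilon\|E\|_2+O(\epsilon^2)$, which is impossible.

Finally, if $\operatorname{rank}Z<k$, then $H=0$ or $-H$ is normal to the nuclear norm ball containing $\mathcal C_k$. If $\operatorname{rank}Z=k$, then $\mathcal C_k$ is locally the fixed-rank manifold cut by one smooth inequality with gradient $UV^\top$. The last claim follows in both cases. ∎

## 5 Exact relaxations of problem (FB)

Let $\lambda,\beta,r,s>0$. Let $\theta:\mathbb R_+\to[0,1]$ satisfy $\theta(0)=0$ and $\theta=1$ on $[1,\infty)$. The relaxation (FR) of [9] minimizes
$$F_\theta=f(XY^\top,S)+\lambda\sum_i\big(\theta(\|X_i\|/r)+\theta(\|Y_i\|/r)\big)+\beta\sum_{i,j}\theta(|S_{ij}|/s)$$
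over the feasible set of (FB). We call it *exact* if it has the same optimal value and global minimizers as (FB).

Let $\mathcal F_L$, $L>0$, be the class of continuous losses $f\ge0$ such that $f(\cdot,S)-\frac L2\|\cdot\|_F^2$ and $f(Z,\cdot)-\frac L2\|\cdot\|_F^2$ are always concave. The squared loss and the standard Huber loss belong to $\mathcal F_1$ for every sampling pattern.

We adapt to products of column norms the threshold penalty of Soubies, Blanc-Féraud and Aubert [10] for $\ell_0$ regularized least squares. For $c>0$ and $\kappa\in(0,\infty]$, put $\omega=\min\{\kappa,\sqrt{2c/L}\}$ and
$$\psi_{c,\kappa}(t)=\frac{ct}{\omega}+\frac L2t(\omega-t)\ \text{ for }0\le t\le\omega,\qquad\psi_{c,\kappa}(t)=c\ \text{ for }t>\omega.$$
Let $\vartheta(t)=1$ for $t>0$ and $\vartheta(0)=0$.

**Theorem 6.** Problem (FR) is exact for every $f\in\mathcal F_L$ iff both of the following hold.

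- (E1) $\lambda\theta(a/r)+\lambda\theta(b/r)>\psi_{2\lambda,\tau^2}(ab)$ for all $a,b\in[0,\tau]$ with $\theta(a/r)+\theta(b/r)<\vartheta(a)+\vartheta(b)$.
- (E2) $\beta\theta(t/s)>\psi_{\beta,\kappa}(t)$ for every nonzero $\kappa\in\{|\kappa^1_{ij}|,\kappa^2_{ij}\}$ and all $t\in(0,\kappa]$ with $\theta(t/s)<1$.

*Proof.* If $g(t)-Lt^2/2$ is concave, then for $t\in[0,\omega]$,
$$g(t)+\psi_{c,\kappa}(t)\ge\Big(1-\frac t\omega\Big)g(0)+\frac t\omega\big(g(\omega)+c\big)\ge\min\{g(0),g(\omega)+c\}.\tag{4}$$

Assume (E1) and (E2). Starting from a feasible point $W$, replace the relaxed penalties by the true ones, one column pair at a time. Suppose that the two penalties differ on a pair with product $ab\,uv^\top$, where $u,v$ are unit vectors. Then (E1) forces $ab<\omega$. By (4), replacing the pair by $(0,0)$ or by $(\sqrt\omega\,u,\sqrt\omega\,v)$, at its true cost, strictly lowers the total. Treat the entries of $S$ in the same way using (E2).

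We obtain a feasible $W'$ with $F(W')\le F_\theta(W)$, and the inequality is strict if $F_\theta(W)<F(W)$. Since $F_\theta\le F$, exactness follows.

Conversely, suppose that (E1) fails at $(a,b)$. Put $t=ab$, $c=2\lambda$ and $\kappa=\tau^2$. Take $f=g(Z_{11})$ with $g(z)=\frac L2(z-M)^2$, where $M=\omega/2+c/(L\omega)$ if $t\le\omega$, and $M=t$ otherwise. We claim that the optimal value of (FB) is at least $g(t)+\psi_{c,\kappa}(t)$.

If $\omega=\sqrt{2c/L}$, this quantity equals $c\le g(0)$, and the claim is immediate. Otherwise $\omega=\tau^2$, the quantity equals $g(0)$, and
$$g(z)-g(0)=\tfrac L2z(z-\omega)-cz/\omega\ge-c\max\{1,z/\omega\}.$$
A pair with $j\ge1$ active columns has $Z_{11}\le j\omega$ and costs at least $cj$. This proves the claim.

The point $W=(ae_1e_1^\top,be_1e_1^\top,0)$ satisfies $F_\theta(W)\le g(t)+\psi_{c,\kappa}(t)$ and $F_\theta(W)<F(W)$. This contradicts exactness. If (E2) fails, use $f=g(\pm S_{ij})$ with $c=\beta$ in the same way. ∎

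**Corollary 1.** Let $\theta(t)=\min\{t,1\}$, $\mathcal B^S=\mathbb R^{m\times n}$ and $\tau^2\ge2\sqrt{\lambda/L}$. Then (FR) is exact for every $f\in\mathcal F_L$ iff
$$r\tau<\Big(1+\frac1{\sqrt2}\Big)\sqrt{\lambda/L}\qquad\text{and}\qquad s\le\sqrt{\beta/(2L)}.$$

*Proof.* Condition (E2) reduces to $\beta/s\ge\sqrt{2\beta L}$ by comparing slopes at zero. For (E1), put $\omega=2\sqrt{\lambda/L}$, $\gamma=\omega/(r\tau)$ and $x=ab/\omega$. Then $\psi_{2\lambda,\tau^2}(ab)/\lambda=4x-2x^2$ for $x\le1$, and the stated bound is $\gamma>4-2\sqrt2$.

Assume this bound. By symmetry let $0<a<r$, so that $x<1$. If $b\ge r$, the penalty divided by $\lambda$ is at least $1+\gamma x>4x-2x^2$. If $b<r$, it is positive and at least $2\gamma\sqrt x$. This suffices because $\sqrt x(2-x)<1.1<\gamma$.

If the bound fails, then $b=\tau$ and $a=\omega/(\sqrt2\tau)$ violate (E1). For $\tau=\infty$, take $a<r$ and $b=\omega/a$ instead. ∎

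**Remark 3.** For this penalty, [9] requires $r<\lambda/\max\{L_X,L_Y\}$ and $s<\beta/L_S$, where $L_X,L_Y,L_S$ are Lipschitz constants on the feasible set. For the squared loss these constants grow with the data and are infinite when $S$ is unconstrained. The thresholds above are sharp and do not involve the data or the dimensions. On the other hand, [9] also covers Lipschitz losses outside $\mathcal F_L$, and compares strong stationary points. Theorem 6 does not address either.

## 6 Conclusions

For $\lambda>0$, the rank and $\ell_0$ regularized model of RPCA and its column-sparse factorization have the same local minimizers, in addition to the equivalences established in [9]. With column bounds, the factorization represents (LN). Its local minimizers yield local minimizers of (L) or (LN), except at pairs with orthogonal active columns of maximal norm, and this exception cannot be removed. The underlying lifting theorem gives an exact criterion for all objectives that are nondecreasing in the column norms. We also characterized the exact relaxations for losses of bounded curvature. Whether the algorithms of [9] retain their guarantees over this larger range of relaxation parameters is left open.

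## References

[1] N. N. Chan and K.-H. Li. Diagonal elements and eigenvalues of a symmetric matrix. *J. Math. Anal. Appl.*, 91, 1983.

[2] H. Chen and Y. Li. On the continuity of Schur–Horn mapping. arXiv preprint, 2024.

[3] P. Giampouras, R. Vidal, A. Rontogiannis and B. Haeffele. A novel variational form of the Schatten-$p$ quasi-norm. *NeurIPS*, 2020.

[4] W. Ha, H. Liu and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.*, 30, 2020.

[5] B. Haeffele and R. Vidal. Structured low-rank matrix factorization: global optimality, algorithms, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.*, 42, 2020.

[6] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.*, 76, 1954.

[7] E. Levin, J. Kileel and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *Math. Program.*, 209, 2025. arXiv:2207.03512.

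[8] W. Li, W. Bian and K.-C. Toh. On solving a rank regularized minimization problem via equivalent factorized column-sparse regularized models. arXiv:2308.16690.

[9] W. Li, W. Bian and K.-C. Toh. Robust principal component analysis with rank and cardinality regularization under matrix factorization. arXiv:2603.03107, 2026.

[10] E. Soubies, L. Blanc-Féraud and G. Aubert. A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization. *SIAM J. Optim.*, 27, 2017.

[11] T. Tao, Y. Qian and S. Pan. Column $\ell_{2,0}$-norm regularized factorization model of low-rank matrix recovery and its computation. *SIAM J. Optim.*, 32, 2022.

[12] M. Valtonen Örnhag, C. Olsson and A. Heyden. Bilinear parameterization for differentiable rank-regularization. *CVPR Workshops*, 2020.
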